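# A Short Proof of the Synergy Between Institutional Incentives and Regular Networks in the Replicator Dynamics of the Trust Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Punishment and network structure can each sustain trust among self-interested agents. Using the replicator equation on regular graphs of degree $k\ge3$, Lim and Capraro showed that the two mechanisms can reinforce or obstruct each other. Their proof locates and tests the equilibria face by face. We give a shorter proof that needs no list of equilibria. After one change of variables, a payoff identity and a one-term trace show that every equilibrium containing both investors and non-investors is unstable. The penalty threshold for full trust is read directly from the payoffs. Above this threshold, every trajectory converges, and sufficiently small uniform random perturbations almost surely bring the population close to full trust and keep it there. The regions of synergy and interference follow from one formula.

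**Index Terms.** Evolutionary game theory, replicator equation, trust game, regular graph, institutional punishment.

## I. Introduction

Why self-interested agents come to trust one another is a basic question about social and multi-agent systems. Evolutionary game theory studies it through replicator equations, under which strategies with higher payoffs spread [1]. Two mechanisms that can favour trust are a fine for betrayal and a network that restricts interaction to neighbours.

Lim and Capraro [2] combined these mechanisms in a four-strategy trust game, using the equation of Ohtsuki and Nowak for regular graphs [3]. They found the penalty above which full trust is asymptotically stable, and showed that the network can either lower or raise it. To exclude competing outcomes, they examine the four vertices, six edges, four faces and interior of the state space in turn. Global stability is supported there by an informal argument about neutral drift. Later analyses treat other trust games, with three strategies [4] or $N$ players [5], [6]. We know of no other proof of the result of [2].

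Here we replace that enumeration by three cases: everyone invests, no one invests, or only some invest. One argument disposes of the third case, which covers four edges, all four faces and the interior. We also state and prove a precise form of the global stability claim, and correct some borderline cases.

The tools have clear precedents. In well-mixed games with two roles and two actions per role, a cross-ratio of the four frequencies is conserved [7], [8]. Ramazi and Cao [9] used two frequency ratios to prove convergence in a different four-strategy game. Invasion and trace tests for instability are classical [1], and the idea of escape by neutral drift is taken from [2]. Our observation is that, in this model, the graph makes the cross-ratio decay at a *constant* rate, while the two ratios evolve at rates that depend only on the share of investors.

## II. Model: The Symmetric Binary Trust Game

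We take the model of [2]. An investor either invests ($I$) or does not ($N$), and a trustee is either trustworthy ($T$) or untrustworthy ($U$). Without investment, both receive $0$. An investment pays $r\in(0,1)$ to each if the trustee is trustworthy. Otherwise it pays $-1$ to the investor and $1$ to the trustee. Agents play both roles, so the strategies are $IT,IU,NT,NU$. Their frequencies $\mathbf x=(x_1,x_2,x_3,x_4)$ lie in the simplex $\Delta$.

### A. Incentives

A trustee who betrays an investment is fined $p\ge0$, and everyone pays a tax $f\ge 0$. Let $I_i,U_i\in\{0,1\}$ indicate whether strategy $i$ invests and whether it is untrustworthy. Summed over the two roles, the payoff of $i$ against $j$ is

$$a_{ij}=I_i\,[r-(1+r)U_j]+I_j\,[r+(1-r-p)U_i]-f. \tag{1}$$

### B. Evolutionary Game Dynamics

*1) Dynamics on graphs:* Let $k\ge3$ be the degree and $D=(k+3)(k-2)$. The system studied in [2] is the pair-approximation equation of [3],

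$$\dot x_i=x_i(\pi_i-\bar\pi),\qquad \pi_i=\sum_j\Big(a_{ij}+\frac{a_{ii}-a_{jj}}{k-2}+\frac{3(a_{ij}-a_{ji})}{D}\Big)x_j, \tag{2}$$

where $\bar\pi=\sum_i x_i\pi_i$. All our results on graphs concern this equation. Put

$$s=p+2r,\quad \alpha=\frac{kr}{k-2},\quad \varepsilon=\frac{s}{k-2},\quad \beta=1+r+\frac{3(2-p)}{D},\quad \delta=\beta-s.$$

Note that $s,\alpha,\varepsilon>0$. From (1),

$$a_{ii}=I_i(2r-sU_i)-f,\qquad a_{ij}-a_{ji}=(2-p)(U_iI_j-I_iU_j).$$

The bracket in (2) is therefore $\alpha I_i-\beta I_iU_j+\delta U_iI_j-\varepsilon I_iU_i$, plus a term independent of $i$. That term cancels in $\pi_i-\bar\pi$, so we drop it. With $y=x_1+x_2$ and $z=x_2+x_4$, we obtain

$$\pi_1=\alpha-\beta z,\qquad \pi_2=\pi_1+\delta y-\varepsilon,\qquad \pi_3=0,\qquad \pi_4=\delta y. \tag{3}$$

In particular, at every state,

$$\pi_1+\pi_4=\pi_2+\pi_3+\varepsilon. \tag{4}$$

*2) Conditional frequencies:* Let $v$ and $w$ be the untrustworthy fractions among investors and non-investors, respectively, so that

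$$\mathbf x=\big(y(1-v),\ yv,\ (1-y)(1-w),\ (1-y)w\big).$$

The log-odds of $v$ and $w$ grow at the rates $\pi_2-\pi_1$ and $\pi_4-\pi_3$. The log-odds of $y$ grow at the difference between the mean payoffs of the two groups, $G=\pi_1+v(\delta y-\varepsilon)-w\delta y$. Substituting $z=yv+(1-y)w$ gives

$$\begin{gathered}\dot v=v(1-v)(\delta y-\varepsilon),\qquad \dot w=w(1-w)\,\delta y,\qquad \dot y=y(1-y)\,G,\\ G=\alpha-\varepsilon v-\beta w+s(w-v)y.\end{gathered} \tag{5}$$

For $0<y<1$ this is a smooth change of coordinates. By continuity, all solutions of (5) in $[0,1]^3$ map to solutions of (2), and every solution of (2) arises in this way.

## III. Equilibria and Stability

The thresholds called $p_{1,a}$, $p_{1,b}$ and $p_4$ in [2] are

$$p_a=\frac{k(k+1)-2(k+3)(k-1)r}{k^2+k-3},\quad p_b=\frac{k+1-(k+3)r}{k+2},\quad p_4=\frac{k(k+1)-2(k+3)r}{3}.$$

Since $D\beta=k(k+1)(1+r)-3s$, they satisfy

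$$\begin{aligned}D(\delta-\alpha)&=(k^2+k-3)(p_a-p),& D(\delta-\varepsilon)&=k(k+2)(p_b-p),\\ D(\beta-\alpha)&=3(p_4-p),& D(\beta+\varepsilon-\alpha)&=k(k+1+p)>0.\end{aligned} \tag{6}$$

Let $p^*=\max(p_a,p_b)$. Throughout, "stable" means Lyapunov stable in $\Delta$.

**Theorem 1.** *Let $0<r<1$, $p\ge0$ and $k\ge3$ in (2).*

*(a) $IT$ is asymptotically stable if and only if $p>p^*$, and is unstable if $p<p^*$. $IU$ is unstable. The open $IT$–$IU$ edge has no equilibrium unless $p=p_b$, when it consists of equilibria.*

*(b) The $NT$–$NU$ edge consists of equilibria. They are stable where $\beta x_4>\alpha$ and unstable where $\beta x_4<\alpha$. A point of this edge with $\beta x_4=\alpha$ is stable if and only if $p<p_4$ and $\delta>0$. In particular, the edge has stable points exactly when $p<p_4$.*

*(c) Every equilibrium outside these two edges is unstable.*

*(d) The interior of $\Delta$ contains no equilibrium and no $\omega$-limit point.*

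We call $\pi_i-\bar\pi$ the growth rate of strategy $i$. An equilibrium at which some growth rate is positive is unstable: once introduced, that strategy grows exponentially for as long as the state stays nearby.

### A. Equilibria on the $IT$–$IU$ Edge

By (3), the growth rates of $IU,NT,NU$ at $IT$ are $\delta-\varepsilon$, $-\alpha$ and $\delta-\alpha$. By (6), one of them is positive if $p<p^*$. If $p>p^*$, all are negative, so near $IT$

$$\frac{d}{dt}(1-x_1)\le-c\,(1-x_1)\qquad\text{for some }c>0. \tag{7}$$

This gives asymptotic stability.

On the $IT$–$IU$ edge, $\dot v=v(1-v)(\delta-\varepsilon)$. The open edge thus consists of equilibria if $p=p_b$, and has none otherwise. If $p=p_a$, then $G=-s(1-y)<0$ on the open $IT$–$NU$ edge, where $v=0$ and $w=1$. In neither borderline case is $IT$ asymptotically stable.

At $IU$, the growth rate of $NU$ is $\beta+\varepsilon-\alpha>0$. This proves (a).

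### B. Equilibria on the $NT$–$NU$ Edge

*1) $\beta x_4\ne\alpha$:* On this edge $y=0$ and $\pi_3=\pi_4=0$, so every point is an equilibrium. The growth rates of $IT$ and $IU$ are $\alpha-\beta x_4$ and $\alpha-\beta x_4-\varepsilon$. The point is therefore unstable if $\beta x_4<\alpha$.

If $\beta x_4>\alpha$, then $\dot y\le-cy$ in a small ball about the point, for some $c>0$. Also $|\dot{\mathbf x}|\le Cy$, since the vector field is smooth and vanishes where $y=0$. While it is in the ball, a trajectory therefore travels a distance of at most $Cy(0)/c$. This proves stability.

*2) $\beta x_4=\alpha$:* By (6), this single point exists when $p\le p_4$. Write $w_0=\alpha/\beta$, so that $w_0=1$ exactly when $p=p_4$.

Suppose that $\delta\le0$ or $w_0=1$. Start with $v=0$, $w=w_0$ and any small $y>0$. Then $w\le w_0$ for all time. As $G$ is affine in $w$, we have $G\ge\min(\alpha,sw_0y)$. Hence $y\to1$, and the point is unstable.

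Suppose instead that $\delta>0$ and $w_0<1$. Near the point, the function

$$V=-\delta\log(1-y)+\int_{w_0}^{w}\frac{\beta u-\alpha}{u(1-u)}\,du$$

is positive definite and satisfies $V\ge\delta y$. By (5), $\dot V=\delta y\,[s(w-v)y-\varepsilon v]\le syV$. Thus the positive definite function $V\cdot((1-w)/w)^{s/\delta}$ is nonincreasing, and the point is stable. This proves (b). In [2] this point is listed as stable without the two conditions.

### C. 2- and 3-Morphic Equilibria on the Other Edges and the Faces

Consider any equilibrium with $0<y<1$. It has $G=0$.

*1) $x_2x_3>0$:* Here $\pi_2=\pi_3=\bar\pi$. By (4), the growth rates of $IT$ and $NU$ sum to $\varepsilon>0$. One of them is positive, so the equilibrium is unstable.

*2) $x_2x_3=0$:* Here $v=0$ or $w=1$, so $w\ge v$. Equality would give $G=\alpha>0$ or $G=\alpha-\varepsilon-\beta<0$. Hence $w>v$.

Restrict (5) to the invariant face obtained by fixing each of $v,w$ that equals $0$ or $1$. If $v$ remains free, then $\delta y-\varepsilon=0$ at the equilibrium, so $\partial\dot v/\partial v=0$. Likewise $\partial\dot w/\partial w=0$ if $w$ remains free. The trace of the restricted Jacobian is therefore

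$$\partial\dot y/\partial y=s\,y(1-y)(w-v)>0.$$

Some eigenvalue has positive real part, so the equilibrium is unstable. This proves (c).

### D. No 4-Morphic Equilibrium or Interior Limit Point

By (4), along every interior trajectory,

$$\frac{d}{dt}\log\frac{x_2x_3}{x_1x_4}=-\varepsilon.$$

Hence $x_2x_3\to0$. Since the boundary is invariant, this proves (d) and completes the proof of Theorem 1. ∎

This argument includes the case $\delta=0$, in which the difference $\pi_3-\pi_4$ used for this purpose in [2] vanishes identically.

The proof did not need the positions of the equilibria in (c). They follow by equating, in (3), the payoffs of the strategies present:

| Strategies present | Position | Exists exactly when |
|---|---|---|
| $IT,NU$ | $x_1=(\beta-\alpha)/s$ | $p_a<p<p_4$ |
| $IU,NT$ | $x_2=(\alpha-\varepsilon)/s$ | $p<(k-2)r$ |
| $IT,IU,NT$ | $y=\varepsilon/\delta,\ z=\alpha/\beta$ | $p<p_b$ and $\alpha\delta<\beta\varepsilon$ |
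| $IT,IU,NU$ | $y=\varepsilon/\delta,\ z=(\alpha-\varepsilon)/\beta$ | $p<p_b$ and $(\beta+\varepsilon-\alpha)\delta<\beta\varepsilon$ |
| $IT,NT,NU$ | the segment $z=\alpha/\beta$ | $\delta=0$ and $p<p_4$ |
| $IU,NT,NU$ | the segment $z=(\alpha-\varepsilon)/\beta$ | $\delta=0$ and $p<(k-2)r$ |

### E. Global Convergence

In [2], $IT$ is called globally asymptotically stable on the understanding that small random perturbations move the state along the $NT$–$NU$ edge. We formalise this as follows. Let $\phi$ be the time-one map of (2). The *$\eta$-perturbed process* is the Markov chain that moves from $\mathbf x$ to a uniformly chosen point of $\Delta$ within Euclidean distance $\eta$ of $\phi(\mathbf x)$.

**Theorem 2.** *In the setting of Theorem 1, let $p>p^*$.*

*(a) Every trajectory of (2) converges to an equilibrium. All interior trajectories converge to $IT$ if and only if $p\ge p_4$.*

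*(b) Fix a neighbourhood of $IT$. For every sufficiently small $\eta>0$ and every initial state, the $\eta$-perturbed process almost surely stays in that neighbourhood from some time on.*

*1) Without perturbations:* Since $\delta<\varepsilon$, the rate $\delta y-\varepsilon$ is at most $\max(\delta,0)-\varepsilon<0$. So either $v\equiv1$ or $v\to0$ exponentially. Also $w$ is monotone. Hence $G$, as a function of $y$, converges to an affine function $G_\infty$. This function is not identically zero, because if its slope vanishes then it equals $\alpha$ or $\alpha-\varepsilon-\beta$.

If $y$ did not converge, there would be a level strictly between $\liminf y$ and $\limsup y$ at which $G_\infty\ne0$. At late times $y$ could cross that level in one direction only, a contradiction. So the trajectory converges, and its limit is an equilibrium.

If $p<p_4$, then $NU$ is stable, so nearby interior trajectories do not converge to $IT$. If $p\ge p_4$, then $\alpha\ge\beta$ and $G\ge-(\varepsilon+s)v$. On an interior trajectory $v$ is integrable in time, so the log-odds of $y$ are bounded below. At the limit, $v=0$ and $y>0$, whence $G=\alpha-\beta w+swy>0$. This forces $y=1$, so the limit is $IT$.

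*2) With perturbations:* Choose $W=\{1-x_1<\rho\}$ inside the given neighbourhood, such that (7) holds on $W$. If $\eta<(1-e^{-c})\rho$, the process cannot leave $W$.

Call $\mathbf x\mapsto\mathbf x'$ a *step* if $|\mathbf x'-\phi(\mathbf x)|<\eta$. We claim that finitely many steps lead from any state into $W$. First step into the interior, follow the flow, and then step onto the limiting equilibrium, which has $v=0$. There are three cases.

- If $y=1$, this equilibrium is $IT$.
- If $y=0$, step along the edge of equilibria to $NT$, and then onto the open edge $v=w=0$. There $G=\alpha>0$, so the flow leads to $IT$.
- If $0<y<1$, then $\delta w(1-w)=0$, and $G=0$ forces $w>0$. The segment with these values of $v$ and $w$ is invariant, and $G$ increases strictly with $y$ on it. After a small increase of $y$, the flow leads to $IT$.

The inequalities defining these steps are strict, so they persist on small neighbourhoods of the states visited. The probability of following those neighbourhoods into $W$ is therefore bounded below for all nearby initial states. By compactness, there are $n$ and $q>0$ such that, from every state, the process enters $W$ within $n$ steps with probability at least $q$. It is outside $W$ after $mn$ steps with probability at most $(1-q)^m$, which tends to $0$. ∎

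## IV. Interference and Synergy

Say that a mechanism *succeeds* if it makes $IT$ asymptotically stable. There is *synergy* if punishment and the network succeed together although each fails alone. There is *interference* if one succeeds alone but the combination fails. Define

$$r_k=\frac{3}{k^2+3k-3}\le\frac15,\qquad \bar r_k=\frac{k+1}{k+3}\ge\frac23.$$

**Theorem 3.** *Fix $k\ge3$, and let $0<r<1$ and $p\ge0$.*

*(a) Interference occurs exactly when $r<r_k$ and $1-r<p\le p^*$. Synergy occurs exactly when $r_k<r\le\bar r_k$ and $p^*<p\le1-r$. In these ranges of $r$ the penalty intervals are nonempty. As $r$ increases, the first shortens and the second lengthens.*

*(b) In the $(r,p)$-plane, the synergy region has larger area than the interference region.*

*(c) Let $f=p$ and $r_k<r\le\bar r_k$. The supremum of the mean payoff at $IT$, over penalties that succeed, is higher on the graph than in a well-mixed population by $1-r-p^*>0$.*

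*Proof.* In a well-mixed population, (3) holds with $(\alpha,\beta,\delta,\varepsilon)=(r,\,1+r,\,1-r-p,\,0)$. As in Section III-A, punishment alone succeeds exactly when $\delta<0$, that is, when $p>1-r$. The penalty saved by the network is

$$\sigma=1-r-p^*=\min\left\{\frac{(k^2+3k-3)r-3}{k^2+k-3},\ \frac{1+r}{k+2}\right\}. \tag{8}$$

This is strictly increasing in $r$ and vanishes at $r_k$. Subtracting the two entries gives

$$p_a-p_b=\frac{(k+3)\,[k+1-(k^2+k-1)r]}{(k+2)(k^2+k-3)}.$$

Thus $p^*=p_b$ exactly when $r\ge(k+1)/(k^2+k-1)$, and in particular whenever $r\ge4/11$. The network alone succeeds exactly when $p^*<0$, which is therefore equivalent to $r>\bar r_k$. These two conditions reproduce the case distinctions for $IT$ in [2].

If the network alone succeeds, then so does the combination. So interference means $1-r<p\le p^*$, and synergy means $0\le p^*<p\le1-r$. Together with (8), this proves (a).

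The interference region is a triangle of area

$$\frac{3r_k}{2(k^2+k-3)}\le\frac{3}{10(k^2+k-3)}.$$

For $4/11\le r\le2/3$, the synergy interval has length $(1+r)/(k+2)$. The synergy area therefore exceeds $10/(33(k+2))$, which is larger than the bound above. This proves (b).

With $f=p$, the mean payoff at $IT$ is $a_{11}=2r-p$. The two suprema are $2r-p^*$ and $2r-(1-r)$, which proves (c). ∎

The optimal penalty in (c) is approached from above and is not attained, because $IT$ is not asymptotically stable at $p=p^*$. For $p<p^*$, Theorem 1 identifies the stable equilibria apart from the degenerate $IT$–$IU$ edge at $p=p_b$, which [2] also leaves unclassified. How much time a perturbed population spends near these equilibria, discussed informally in [2], is not quantified here. That question and the accuracy of (2) on finite graphs are natural subjects for further work.
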